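\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,array}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\d{\mathbf{d}}
\def\bv{\mathbf{v}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\I{\mathcal{I}}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\begin{document}

\title{A Short Proof of Exact Penalization for Cardinality-Constrained
Optimization under Pseudonormality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
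Pan, Xie, Xiu and Tao showed that the $\ell_1$ penalty is locally exact at a
pseudonormal strict local minimizer of a cardinality-constrained problem. We
prove this theorem by minimizing one coercive function and taking its ordinary
gradient. The proof uses no subdifferential calculus, variational principle or
error bound, and the minimizer need not be strict. We also recover the five
principal bounds of those authors for projected subgradient methods from a
single elementary inequality.
\end{abstract}

\section{Introduction}

We study the cardinality-constrained optimization (CCO) problem
\begin{equation}\label{P}
\min_{\x\in\R^n}~f(\x)\quad\mathrm{s.t.}\quad
g(\x)\le 0,~~h(\x)=0,~~\|\x\|_0\le s.
\end{equation}
Here $f:\R^n\to\R$, $g:\R^n\to\R^m$ and $h:\R^n\to\R^p$ are continuously
differentiable, $f$ is bounded below, $\|\x\|_0$ counts the nonzero entries of
$\x$, and $s$ is an integer with $0<s<n$. This is the setting of \cite{PXXT};
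applications are surveyed in \cite{TBLS}. Moving the functional constraints into
the objective gives
\begin{equation}\label{Q}
\min_{\x\in\R^n}~F_\tau(\x):=f(\x)+\tau\big(\|g^+(\x)\|_1+\|h(\x)\|_1\big)
\quad\mathrm{s.t.}\quad\|\x\|_0\le s,
\end{equation}
where $g_i^+:=\max\{g_i,0\}$. The penalty is \emph{exact} at a local minimizer of
\eqref{P} if that point is a local minimizer of \eqref{Q} for all large $\tau$.
The main theorem of \cite{PXXT} (Theorem 3.2 there) asserts exactness at every
strict local minimizer that is CC-pseudonormal.

\subsection{Literature review}

We know of two routes to this theorem.
\begin{itemize}
\item \textit{The first route} is due to Bertsekas and Ozdaglar
\cite[Proposition 4.2]{BO}, who allow any closed abstract constraint, and it is
the one taken in \cite{PXXT}. One minimizes $F_k$ over the sparse vectors in a
small ball. Strict minimality shows that the minimizers are infeasible and, by a
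cluster point argument, that they converge to the given point. A multiplier rule
for the nonsmooth function $F_k$ on a nonconvex set then supplies multipliers,
whose limit contradicts pseudonormality. That rule requires a proof of its own;
see Example \ref{ex}.

\item \textit{The second route} first proves a local error bound and then
applies Clarke's exact penalty principle \cite[Proposition 2.4.3]{Clarke}. Guo,
Ye and Zhang \cite{GYZ} obtained the error bound under quasinormality, which is
weaker than pseudonormality. The shortest derivation we know is that of Benko,
\v{C}ervinka and Hoheisel \cite[Lemma 3.1 and Theorem 3.2]{BCH}. It uses
Ekeland's principle, the sum and chain rules for limiting subdifferentials, and
the subdifferential of a distance function. Applied on each $s$-dimensional
coordinate subspace through the point, this route also covers minimizers that
are not strict. Xiao and Ye \cite{XY} develop error bounds and exact penalties
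for CCO under several constraint qualifications.
\end{itemize}

\textit{Can one reach exactness directly, differentiating only smooth functions
and never having to identify a cluster point?}

\subsection{Contributions}

One can. If exactness fails, there are sparse points $\z^k$ that tend to the
local minimizer $\x^*$ and satisfy $F_k(\z^k)<f(\x^*)$. We minimize
\[
f(\x)+k\,\big\|(g^+(\x),h(\x))\big\|_2+k\,\|\x-\z^k\|_2^2
\]
over all sparse vectors. Comparison with the value at $\z^k$ shows at once that
the minimizers tend to $\x^*$ and are eventually infeasible. At infeasible points
this function is smooth, and its gradient displays a multiplier vector of length
one. Our results are the following.
\begin{itemize}
\item[(1)] We prove \cite[Theorem 3.2]{PXXT} in this way, without the strictness
hypothesis. Table \ref{tab} compares the three arguments. What we offer as new is
the proof, since the statement is also within reach of the second route.
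\item[(2)] Independently, we derive the five bounds in \cite[Table 1]{PXXT} from
one inequality for hard thresholding. It replaces the identity in
\cite[Lemma 4.1]{PXXT}.
\end{itemize}

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.2}
\caption{What each proof of exactness uses.}\label{tab}
\begin{tabular}{|P{2.6cm}|P{3.6cm}|P{3.6cm}|P{3.2cm}|}
\hline
Step & First route & Second route & This paper\\ \hline\hline
Infeasible points tending to $\x^*$ & compact ball, strictness, cluster point
argument & Ekeland's principle & inequality \eqref{key}\\ \hline
Multipliers & nonsmooth multiplier rule & nonsmooth sum and chain rules
& ordinary gradient\\ \hline
Passage to exactness & direct & error bound, then Clarke's principle
& direct\\ \hline
\end{tabular}
\end{table}

The individual devices are classical. Taking limits of multipliers from penalized
problems with a quadratic term goes back to McShane \cite{McShane} and underlies
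\cite{BO}. There the quadratic term is centered at $\x^*$, as it is in the recent
work of Ivanov \cite{Ivanov}, where it remains in the final penalty function.
Centering a coercive perturbation at an approximate minimizer is the idea of
Hiriart-Urruty's finite-dimensional proof of Ekeland's principle \cite{HU}; see
\cite{BP} for smooth perturbations. Smoothness of the Euclidean penalty at
infeasible points is well known and is exploited, for example, in \cite{JP}.
Normalized residuals serve as multipliers in \cite{BCH}, and our closing sign
argument is the one used there. The simplification comes from centering the
quadratic term at $\z^k$ and giving it the same weight $k$ as the penalty.

\subsection{Organization}

Section \ref{S2} fixes notation and records two facts from calculus. Section
\ref{S3} proves the exact penalty theorem. Section \ref{S4}, which is not needed
for that theorem, treats the subgradient bounds, and Section \ref{S5} concludes.

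\section{Preliminaries}\label{S2}

\subsection{Notations}

From now on $\|\cdot\|$ is the Euclidean norm. Put
\[
\Omega:=\{\x\mid g(\x)\le0,~h(\x)=0\},\qquad S:=\{\x\mid\|\x\|_0\le s\},\qquad
\I(\x):=\{i\mid g_i(\x)=0\}.
\]
The set $S$ is closed. The set of points of $S$ nearest to $\z$ is written
$\Pi_S(\z)$; each of them arises by keeping $s$ entries of $\z$ of largest
magnitude and zeroing the others.

We measure infeasibility by
\[
r(\x):=\big\|(g^+(\x),h(\x))\big\|\le\|g^+(\x)\|_1+\|h(\x)\|_1,
\]
which vanishes exactly on $\Omega$. Since $t\mapsto\max\{t,0\}^2$ is continuously
differentiable, so is $r^2$. Hence $r$ is differentiable at every
$\x\notin\Omega$, with
\begin{equation}\label{grad}
\nabla r(\x)=\sum_{i=1}^m\frac{g_i^+(\x)}{r(\x)}\nabla g_i(\x)
+\sum_{j=1}^p\frac{h_j(\x)}{r(\x)}\nabla h_j(\x).
\end{equation}

\subsection{Tangent and normal cones}

Only the definitions of these cones \cite{RW} are needed. For $\x\in S$, the
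tangent cone $T_S(\x)$ consists of all limits $\d=\lim(\x^k-\x)/t_k$ with
$\x^k\in S$ and $t_k\downarrow0$. Its polar is the Fr\'echet normal cone
$\widehat N_S(\x)$. The Mordukhovich normal cone $N_S(\x)$ consists of all limits
of vectors $\bv^k\in\widehat N_S(\x^k)$ with $\x^k\in S$ and $\x^k\to\x$.

If $\x$ minimizes a function $\phi$ over $S$ and $\phi$ is differentiable at
$\x$, then Fermat's rule holds:
\begin{equation}\label{fermat}
-\nabla\phi(\x)\in\widehat N_S(\x).
\end{equation}
Indeed, for $\d\in T_S(\x)$ as above,
$\langle\nabla\phi(\x),\d\rangle=\lim\,(\phi(\x^k)-\phi(\x))/t_k\ge0$.

\section{Exact penalization for problem \eqref{P}}\label{S3}

\subsection{Constraint qualification}

\begin{definition}[{\cite[Definition 3.2]{PXXT}}]\label{def}
A point $\x^*\in\Omega\cap S$ is CC-pseudonormal if no $(\lambda,\mu)\in
\R^m\times\R^p$ and no sequence $\{\x^k\}\subseteq S$ satisfy all of the
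following:
\begin{itemize}
\item[(1)] $-\big[\sum_i\lambda_i\nabla g_i(\x^*)+\sum_j\mu_j\nabla h_j(\x^*)\big]
\in N_S(\x^*)$;
\item[(2)] $\lambda\ge0$, and $\lambda_i=0$ whenever $i\notin\I(\x^*)$;
\item[(3)] $\x^k\to\x^*$, and $\sum_i\lambda_ig_i(\x^k)+\sum_j\mu_jh_j(\x^k)>0$
for every $k$.
\end{itemize}
\end{definition}

\subsection{Theoretical guarantee}

\begin{theorem}\label{main}
Let $\x^*$ be a CC-pseudonormal local minimizer of problem \eqref{P}, strict or
not. Then there is $\tau^*>0$ such that $\x^*$ is a local minimizer of problem
\eqref{Q} for every $\tau>\tau^*$.
\end{theorem}

\begin{proof}
Suppose not. As $F_\tau$ is nondecreasing in $\tau$ and $F_\tau(\x^*)=f(\x^*)$,
we can choose $\z^k\in S$ with $\z^k\to\x^*$ and $F_k(\z^k)<f(\x^*)$ for
$k=1,2,\dots$. Because $f$ is bounded below, the continuous function
\[
\phi_k(\x):=f(\x)+k\,r(\x)+k\,\|\x-\z^k\|^2
\]
is coercive, so it has a minimizer $\x^k$ over $S$. Then
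\begin{equation}\label{key}
f(\x^k)+k\,\|\x^k-\z^k\|^2\le\phi_k(\x^k)\le\phi_k(\z^k)\le F_k(\z^k)<f(\x^*).
\end{equation}
Thus $\|\x^k-\z^k\|^2\le(f(\x^*)-\inf f)/k$, so $\x^k\to\x^*$. Also
$f(\x^k)<f(\x^*)$, so the local minimality of $\x^*$ forces $\x^k\notin\Omega$
for large $k$.

For such $k$, the vector $(\lambda^k,\mu^k):=(g^+(\x^k),h(\x^k))/r(\x^k)$ has
length one. By \eqref{grad} and \eqref{fermat}, applied to $\phi_k/k$,
\[
-\Big[\frac{\nabla f(\x^k)}{k}+2(\x^k-\z^k)+\sum_i\lambda_i^k\nabla g_i(\x^k)
+\sum_j\mu_j^k\nabla h_j(\x^k)\Big]\in\widehat N_S(\x^k).
\]
Pass to a subsequence along which $(\lambda^k,\mu^k)$ tends to a unit vector
$(\lambda,\mu)$; note that $\lambda\ge0$. The first two terms in the bracket tend
to zero, so condition (1) of Definition \ref{def} holds. After finitely many
terms are dropped, each nonzero entry of $(\lambda,\mu)$ has the same sign as the
corresponding entry of $(\lambda^k,\mu^k)$. Hence
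\begin{equation}\label{sign}
g_i(\x^k)>0~\text{ if }\lambda_i>0,\qquad
\mu_jh_j(\x^k)>0~\text{ if }\mu_j\ne0.
\end{equation}
The first inequality gives $g_i(\x^*)=0$ whenever $\lambda_i>0$, which is
condition (2). Since $(\lambda,\mu)\ne0$, \eqref{sign} also gives condition (3).
This contradicts CC-pseudonormality.
\end{proof}

\begin{remark}
The proof uses nothing about $S$ except that it is closed. It also produces
\eqref{sign} with $(\lambda,\mu)\neq0$, so it applies unchanged under
quasinormality \cite{BO}, in which this property replaces the inequality in
condition (3). The lower bound on $f$ can be dropped as well. Replace $f$ by
$\theta\circ f$, where $\theta$ is continuously differentiable, bounded below,
and equal to the identity on $[f(\x^*)-1,\infty)$. Nothing changes near $\x^*$.
\end{remark}

The next example shows that the nonsmooth step we have avoided is more than an
instance of \eqref{fermat}.

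\begin{example}\label{ex}
Let $n=3$, $s=1$, $f(\x)=x_1+x_2+\|\x\|^2$ and $h(\x)=(x_1-x_2,\,x_3^2-1)$, with
no inequality constraints. On $S$,
\[
F_1(\x)=2\max\{x_1,x_2\}+\|\x\|^2+|x_3^2-1|\ge1=F_1(0),
\]
so the infeasible point $0$ minimizes $F_1$ over $S$. However,
$\widehat N_S(0)=\{0\}$, while
\[
\nabla f(0)+\mu_1\nabla h_1(0)+\mu_2\nabla h_2(0)=(1+\mu_1,\,1-\mu_1,\,0)\ne0
\quad\text{for all }\mu.
\]
Thus the multiplier rule for the $\ell_1$ penalty can fail when stated with
$\widehat N_S$, as it is in the proof in \cite{PXXT}. It becomes valid with $N_S$
in place of $\widehat N_S$, by the calculus of limiting subdifferentials
\cite[Chapter 10]{RW}.
\end{example}

\section{Bounds for projected subgradient methods}\label{S4}

The bounds below are those of \cite[Theorems 4.1, 4.4 and 4.5]{PXXT}, which
sharpen results of Liu, Li and Shen \cite{LLS}. We consider the iteration
\begin{equation}\label{iter}
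\x^1\in S,\qquad\x^{k+1}\in\Pi_S(\x^k-\alpha_k\d^k),\qquad\alpha_k>0.
\end{equation}

\begin{ass}\label{ass}
The function $F_\tau-\frac\sigma2\|\cdot\|^2$ is convex for some $\sigma\ge0$,
the point $\x^*$ is a global minimizer of \eqref{Q} with value $F_\tau^*$, and
$\|\x^1-\x^*\|\le\epsilon$.
\end{ass}

We assume convexity of $F_\tau$ itself, which is what the proofs in \cite{PXXT}
use. It holds when $f$ and the $g_i$ are convex and $h$ is affine. Convexity of
$h_j$, assumed in \cite{PXXT}, is not enough, because $|h_j|$ may then be
nonconvex.

\subsection{Projected subgradient method}

\begin{lemma}\label{lem}
The iteration \eqref{iter} satisfies
\[
\|\x^{k+1}-\x^*\|^2\le\|\x^k-\alpha_k\d^k-\x^*\|^2+2\alpha_k\|\d^k\|\,\|\x^*\|.
\]
\end{lemma}

\begin{proof}
Let $\z:=\x^k-\alpha_k\d^k$. Zeroing entries gives $\|\x^{k+1}\|\le\|\z\|$, and
$\x^k\in S$ gives $\|\z-\x^{k+1}\|\le\alpha_k\|\d^k\|$. Therefore
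\[
\|\x^{k+1}-\x^*\|^2-\|\z-\x^*\|^2
=\|\x^{k+1}\|^2-\|\z\|^2+2\langle\z-\x^{k+1},\x^*\rangle
\le2\alpha_k\|\d^k\|\,\|\x^*\|.\qedhere
\]
\end{proof}

Suppose that $\E(\d^k\mid\x^k)\in\partial F_\tau(\x^k)$, $\E\|\d^k\|\le M_1$ and
$\E\|\d^k\|^2\le M_2$; this includes deterministic subgradients. Write
$D_k:=\E\|\x^k-\x^*\|^2$ and $\Delta_k:=\E F_\tau(\x^k)-F_\tau^*\ge0$. The
subgradient inequality gives
$\E\langle\d^k,\x^k-\x^*\rangle\ge\Delta_k+\frac\sigma2D_k$. Expanding the square
in Lemma \ref{lem}, we obtain
\begin{equation}\label{rec}
D_{k+1}+2\alpha_k\Delta_k\le(1-\sigma\alpha_k)D_k+\alpha_k^2M_2
+2\alpha_kM_1\|\x^*\|.
\end{equation}
Dropping the term with $\sigma$ and summing yields
\begin{equation}\label{sum}
D_{k+1}+2\sum_{i=1}^k\alpha_i\Delta_i\le\epsilon^2+M_2\sum_{i=1}^k\alpha_i^2
+2M_1\|\x^*\|\sum_{i=1}^k\alpha_i.
\end{equation}

\begin{theorem}
Let Assumption \ref{ass} hold, and let $\d^k\in\partial F_\tau(\x^k)$ with
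$\|\d^k\|\le L_\tau$ for all $k$. Then
\begin{align*}
\|\x^{k+1}-\x^*\|^2&\le\epsilon^2+L_\tau^2\sum_{i=1}^k\alpha_i^2
+2L_\tau\|\x^*\|\sum_{i=1}^k\alpha_i,\\
\min_{1\le i\le k}F_\tau(\x^i)-F_\tau^*&\le
\frac{\epsilon^2+L_\tau^2\sum_{i=1}^k\alpha_i^2}{2\sum_{i=1}^k\alpha_i}
+L_\tau\|\x^*\|.
\end{align*}
\end{theorem}

\begin{proof}
Take $M_1=L_\tau$ and $M_2=L_\tau^2$ in \eqref{sum}. Both terms on its left side
are nonnegative, so each is bounded by the right side.
\end{proof}

\subsection{Stochastic projected subgradient method}

\begin{theorem}
Let Assumption \ref{ass} hold, and let the $\d^k$ satisfy the conditions stated
before \eqref{rec}.
\begin{itemize}
\item[(1)] If $\alpha_k\equiv\beta$, then
\[
\E F_\tau\Big(\frac1k\sum_{i=1}^k\x^i\Big)-F_\tau^*
\le\frac{\epsilon^2}{2\beta k}+\frac{\beta M_2}{2}+M_1\|\x^*\|.
\]
\item[(2)] If $\sigma>0$ and $\alpha_k=\frac{2}{\sigma(k+1)}$, then both
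\[
\frac\sigma2\,\E\|\x^{k+1}-\x^*\|^2\quad\text{and}\quad
\E F_\tau\Big(\sum_{i=1}^k\frac{2i}{k(k+1)}\x^i\Big)-F_\tau^*
\]
are at most $\frac{2M_2}{\sigma(k+1)}+M_1\|\x^*\|$.
\end{itemize}
\end{theorem}

\begin{proof}
For (1), divide \eqref{sum} by $2\beta k$ and apply Jensen's inequality. For (2)
we use the weighting of \cite{LSB}. Multiplying \eqref{rec} at index $i$ by
$i(i+1)$ gives
\[
i(i+1)D_{i+1}+\frac{4i}{\sigma}\Delta_i\le(i-1)iD_i+\frac{4M_2}{\sigma^2}
+\frac{4i}{\sigma}M_1\|\x^*\|.
\]
Sum over $i=1,\dots,k$ and divide by $2k(k+1)/\sigma$ to get
\[
\frac\sigma2D_{k+1}+\sum_{i=1}^k\frac{2i}{k(k+1)}\Delta_i
\le\frac{2M_2}{\sigma(k+1)}+M_1\|\x^*\|.
\]
Both terms on the left are nonnegative, and Jensen's inequality applies to the
second.
\end{proof}

\section{Conclusion}\label{S5}

Exact penalization under CC-pseudonormality follows from the existence of a
minimizer for a coercive function, the comparison \eqref{key}, and Fermat's rule
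for differentiable functions. The proof needs neither strict minimality nor any
property of the sparse set other than closedness. The structure of that set
enters only in the algorithmic bounds, through Lemma \ref{lem}.

\begin{thebibliography}{99}

\bibitem{BCH} M. Benko, M. \v{C}ervinka, T. Hoheisel, Sufficient conditions for
metric subregularity of constraint systems with applications to disjunctive and
ortho-disjunctive programs, arXiv:1906.08337.

\bibitem{BO} D. P. Bertsekas, A. E. Ozdaglar, Pseudonormality and a Lagrange
multiplier theory for constrained optimization, J. Optim. Theory Appl. 114 (2002)
287--343.

\bibitem{BP} J. M. Borwein, D. Preiss, A smooth variational principle with
applications to subdifferentiability and to differentiability of convex
functions, Trans. Amer. Math. Soc. 303 (1987) 517--527.

\bibitem{Clarke} F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, 1983.

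\bibitem{GYZ} L. Guo, J. J. Ye, J. Zhang, Mathematical programs with geometric
constraints in Banach spaces: enhanced optimality, exact penalty, and
sensitivity, SIAM J. Optim. 23 (2013) 2295--2319.

\bibitem{HU} J.-B. Hiriart-Urruty, A short proof of the variational principle for
approximate solutions of a minimization problem, Amer. Math. Monthly 90 (1983)
206--207.

\bibitem{Ivanov} V. I. Ivanov, Optimality conditions via exact penalty functions,
arXiv:2602.17795 (2026).

\bibitem{JP} B. K. Jastrz\c{e}bski, R. Pytlak, Exact penalty method for
variationally coherent stochastic programming problems, arXiv:2603.25815 (2026).

\bibitem{LSB} S. Lacoste-Julien, M. Schmidt, F. Bach, A simpler approach to
obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient
method, arXiv:1212.2002 (2012).

\bibitem{LLS} D. Liu, S. Li, Y. Shen, One-bit compressive sensing with projected
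subgradient method under sparsity constraints, IEEE Trans. Inform. Theory 65
(2019) 6650--6663.

\bibitem{McShane} E. J. McShane, The Lagrange multiplier rule, Amer. Math.
Monthly 80 (1973) 922--925.

\bibitem{PXXT} L. Pan, H. Xie, X. Xiu, J. Tao, New bounds for exact penalized
cardinality-constrained optimization with pseudonormality conditions,
arXiv:2605.16687 (2026).

\bibitem{RW} R. T. Rockafellar, R. J.-B. Wets, Variational Analysis, Springer,
1998.

\bibitem{TBLS} A. M. Tillmann, D. Bienstock, A. Lodi, A. Schwartz, Cardinality
minimization, constraints, and regularization: a survey, SIAM Rev. 66 (2024)
403--477.

\bibitem{XY} Z. Xiao, J. J. Ye, Optimality conditions and constraint
qualifications for cardinality constrained optimization problems, Numer. Algebra
Control Optim. 14 (2024) 614--635.

\end{thebibliography}

\end{document}
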